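# A Short Proof of the Safety Guarantee for Minimax Two-Agent Scheduling with Inertial Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—When an agent shares a resource with another agent that it cannot control, inertia forces it to act before the other's intentions are known. Yang and Shen proposed a minimax policy for this problem and proved it safe under two conditions: the controlled agent can initially stop before the resource, and its uncertainty sets about the other agent are correct, bounded, connected and nested over time. Their proof passes through the solution of an optimal control problem. In this article, we prove the same theorem without solving that problem. The times at which the other agent may hold the resource form an interval, so a safe trajectory is either past the resource throughout this interval or short of it throughout. Full acceleration or full braking is then safe as well, and a one-step induction completes the proof. Two separate complements show that connectedness can be dropped and that the policy's minimization has a solution.**

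***Index Terms*—Minimax scheduling, inertial constraints, safety, recursive feasibility.**

## I. Introduction

Vehicles at an intersection and robots on crossing tracks must take turns in using a region of space. Because their accelerations are bounded, they can reach states from which a conflict is unavoidable. A scheduling policy therefore has to keep a safe continuation available at every decision, even when the other agent does not cooperate.

Two lines of research address this requirement. The first exploits the monotonicity of motion along a track. Del Vecchio, Malisoff and Verma [4] and Hafner and Del Vecchio [5] showed that, for two order-preserving agents, the avoidability of a collision is decided by two extreme inputs. Merging ahead of or behind another vehicle is analyzed in a similar way in [6]. Supervisors for several vehicles are built in [7], [8], and [8] represents an uncontrolled vehicle by an interval of blocked times. The second line is recursive feasibility in predictive control: if the uncertainty only shrinks, the remainder of a safe plan is still safe at the next step [9].

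Yang and Shen [1] combined safety with scheduling efficiency. Their policy moves toward the state of least worst-case cost, and their safety guarantee [1, Theorem 1] states that it never causes a conflict. They later developed the framework for multi-agent systems [2] and for mixed cooperative and non-cooperative traffic [3].

However, the proof in [1] rests on more than safety requires. Three kinematic lemmas show that a particular brake-then-accelerate trajectory minimizes the cost among all safe trajectories, and an induction then links six auxiliary statements. This is the only proof of the theorem that we know; our comparison is with [1], and we have not consulted the text of [2].

In this article, we replace the optimality argument by a comparison with two fixed trajectories. The contributions are the following.

- We give a short, self-contained proof of [1, Theorem 1] under the hypotheses of [1], namely an initial state from which the agent can stop, and correct, bounded, connected and nested information. The proof includes the fact that a target state of finite worst-case cost exists whenever the policy needs one.
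- As complements that the main proof does not use, we remove the connectedness hypothesis and verify that the minimum in the policy is attained, which [1] leaves implicit.

Neither ingredient of the main proof is new in itself. The two extreme inputs come from [4], [5], and the induction follows the pattern of [1], [8], [9]. Our observation is that they suffice for this policy, so that its optimal control theory can be bypassed.

Section II recalls the model, and Section III states two preparatory facts. Section IV presents the policy and the theorem. Section V compares the two proofs and gives the complements, and Section VI concludes. The entire proof of the theorem is in Appendices A–D.

*Notations:* A superscript $\sigma$ marks a quantity evaluated along the trajectory $\sigma$. Ordered pairs are written $\langle a,b\rangle$ and open intervals $(a,b)$. Lebesgue measure is $\mu$, $[x]^+\triangleq\max\{x,0\}$, and $\inf\varnothing\triangleq+\infty$.

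## II. Modelling and Problem Formulation

In this section, we recall the setting of [1] and list the hypotheses that we use.

### A. System Model

Two agents $s_0$ and $s_1$ move along their own tracks. Agent $s_i$ has position $p_i$, a Lipschitz velocity $v_i=\dot p_i$ and acceleration $a_i=\dot v_i$, subject to

$$0\le v_i\le v_{\mathrm M},\qquad -a_{i,\mathrm m}\le a_i\le a_{i,\mathrm M}\tag{1}$$

with positive constants $v_{\mathrm M},a_{i,\mathrm m},a_{i,\mathrm M}$. It occupies the resource while $p_i\in(0,L_i)$, where $L_i>0$. Its entry and exit times are

$$t_{i,\mathrm{in}}\triangleq\inf\{t\mid p_i(t)>0\},\qquad t_{i,\mathrm{out}}\triangleq\sup\{t\mid p_i(t)<L_i\},$$

and the *safety condition* is

$$(t_{0,\mathrm{in}},t_{0,\mathrm{out}})\cap(t_{1,\mathrm{in}},t_{1,\mathrm{out}})=\varnothing.\tag{2}$$

Only $s_0$ is controlled, and we omit its index from now on. Its state is $\mathbf x=\langle p,v\rangle$, and $\Sigma(\mathbf x;t)$ is the set of its trajectories on $[t,+\infty)$ that start at $\mathbf x$ and obey (1). *Full acceleration* applies $a_{\mathrm M}$ until the velocity is $v_{\mathrm M}$ and then holds that velocity. *Full braking* applies $-a_{\mathrm m}$ until the agent stops and then keeps it at rest. As in [1], $s_0$ accelerates fully once it has entered the resource, and it is initially able to stop:

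$$p(0)+\frac{v(0)^2}{2a_{\mathrm m}}\le0.\tag{3}$$

### B. Situation Information

The decision times are $0=t_0<t_1<\cdots$. At $t_k$, the knowledge of $s_0$ is a set $\mathcal I_k\subseteq\mathbb R^2$ of possible entry and exit times of $s_1$. To *clip* a pair $\langle\alpha,\beta\rangle$ at $t$ is to replace it by $\langle\max\{\alpha,t\},\max\{\beta,t\}\rangle$. The sets that $s_0$ considers possible for the next decision form a family $\mathscr J_k$.

**Assumption 1.** There is a constant $B>0$ such that the following hold for every $k$.

- (i) *Correctness:* $\mathcal I_k$ contains $\langle t_{1,\mathrm{in}},t_{1,\mathrm{out}}\rangle$ clipped at $t_k$.
- (ii) *Boundedness:* every $\langle\alpha,\beta\rangle\in\mathcal I_k$ satisfies either $t_k\le\alpha<\beta\le B$ or $\alpha=\beta=t_k$.
- (iii) *Nesting:* $\mathcal I_{k+1}\in\mathscr J_k$, and every member of $\mathscr J_k$ is a subset of $\mathcal I_k$ clipped at $t_{k+1}$.

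**Assumption 2.** Every $\mathcal I_k$ is connected.

Both assumptions are part of the setting of [1]. Item (i) is the definition of situation information there, (ii) follows from [1, Assumption 1 and (16)], and (iii) is contained in [1, (32)]. Connectedness is one of the properties required by [1, Assumption 2], and we do not need the others.

## III. Theoretical Preparations

In this section, we describe the times that $s_0$ must avoid, and then the trajectory that the policy uses to avoid them.

### A. Blocked Times

The *blocked times* of an information set $\mathcal I$ are

$$\mathcal W(\mathcal I)\triangleq\bigcup_{\langle\alpha,\beta\rangle\in\mathcal I}(\alpha,\beta),\qquad \mathcal W_k\triangleq\mathcal W(\mathcal I_k).$$

**Definition 1 (Avoidance).** Let $\sigma\in\Sigma(\langle p,v\rangle;t)$ with $p\le0$. We say that $\sigma$ *avoids* a set $\mathcal W\subseteq(t,+\infty)$ if

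$$p^\sigma(t')\notin(0,L)\quad\text{for all }t'\in\mathcal W.\tag{4}$$

Since $p^\sigma$ is continuous and non-decreasing, (4) is equivalent to $(t^\sigma_{\mathrm{in}},t^\sigma_{\mathrm{out}})\cap\mathcal W=\varnothing$. This is the robust safety condition of [1].

**Proposition 1.** Under Assumptions 1 and 2, the following hold for every $k$.

- (i) $\mathcal W_k$ is an interval, possibly empty, contained in $(t_k,B)$.
- (ii) $\mathcal W(\mathcal I)\subseteq\mathcal W_k\cap(t_{k+1},+\infty)$ for every $\mathcal I\in\mathscr J_k$.
- (iii) $(t_{1,\mathrm{in}},t_{1,\mathrm{out}})\cap(t_k,+\infty)\subseteq\mathcal W_k$.

*Proof:* See Appendix B. ∎

### B. Dec-Acc Trajectories

Fix a decision time $t_k$ with $p(t_k)\le0$.

**Definition 2 (Dec-Acc Trajectories).** For $\tau\ge t_k$, let $\sigma_\tau\in\Sigma(\mathbf x(t_k);t_k)$ brake fully until $\tau$ and accelerate fully afterwards, so that

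$$v^{\sigma_\tau}(t)=\min\Big\{v_{\mathrm M},\ \big[v(t_k)-a_{\mathrm m}(\min\{t,\tau\}-t_k)\big]^++a_{\mathrm M}[t-\tau]^+\Big\}.\tag{5}$$

If there is a least $\tau$ for which $\sigma_\tau$ avoids $\mathcal W_k$, we call it $\tau^*$ and put $\sigma^*\triangleq\sigma_{\tau^*}$.

The next proposition is all that we need to know about $\sigma^*$.

**Proposition 2.** Let Assumptions 1 and 2 hold, and suppose that some trajectory in $\Sigma(\mathbf x(t_k);t_k)$ avoids $\mathcal W_k$. Then $\sigma^*$ exists and $\tau^*\le t^{\sigma^*}_{\mathrm{in}}<+\infty$.

*Proof:* See Appendix C. ∎

## IV. Safety of the Minimax Control Policy

In this section, we state the policy of [1] and its safety guarantee.

### A. Policy Statement

Let $\sigma$ start at time $t$ from a position $p\le0$. If $\sigma$ avoids $\mathcal W(\mathcal I)$ and $t^\sigma_{\mathrm{in}}<+\infty$, its *manageable cost* is

$$C^*(\sigma;t,\mathcal I)\triangleq v_{\mathrm M}\,\mu\big[(t,t^\sigma_{\mathrm{in}})\setminus\mathcal W(\mathcal I)\big]+\frac{\big(v_{\mathrm M}-v^\sigma(t^\sigma_{\mathrm{in}})\big)^2}{2a_{\mathrm M}}.\tag{6}$$

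Otherwise $C^*\triangleq+\infty$. The state value function, its worst case at step $k$, and the set of feasible targets are

$$\begin{aligned}
V(\mathbf x;t,\mathcal I)&\triangleq\inf_{\sigma\in\Sigma(\mathbf x;t)}C^*(\sigma;t,\mathcal I),\\
V_{\max}(\mathbf x)&\triangleq\sup_{\mathcal I\in\mathscr J_k}V(\mathbf x;t_{k+1},\mathcal I),\\
\mathcal F_k&\triangleq\{\mathbf x^\sigma(t_{k+1})\mid\sigma\in\Sigma(\mathbf x(t_k);t_k),\ p^\sigma(t_{k+1})\le0\}.
\end{aligned}$$

**Algorithm 1** (the policy of [1] at a time $t_k$ with $p(t_k)\le0$)

1. Look for $\sigma^*$.
2. **if** $\sigma^*$ exists and $t^{\sigma^*}_{\mathrm{in}}\le t_{k+1}$ **then**
3. &emsp;Follow $\sigma^*$ on $[t_k,t_{k+1}]$.
4. **else**
5. &emsp;Choose $\mathbf x_{\mathrm{tar}}\in\mathcal F_k$ minimizing $V_{\max}$.
6. &emsp;Follow any trajectory in $\Sigma(\mathbf x(t_k);t_k)$ that is at $\mathbf x_{\mathrm{tar}}$ at time $t_{k+1}$.
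7. **end if**

### B. Safety Guarantee

Line 6 never takes $s_0$ into the resource, and Line 3 does so only along a trajectory that avoids all blocked times. The real danger is therefore that the test in Line 2 fails when it is too late to stay outside. Part (i) below excludes this, and part (ii) is the statement of [1, Theorem 1].

**Theorem 1.** Let (3) and Assumptions 1 and 2 hold, and let $0=t_0<t_1<\cdots$ be arbitrary. Suppose that $s_0$ applies Algorithm 1 at every $t_k$ with $p(t_k)\le0$.

- (i) At each such time $\sigma^*$ exists. If Line 5 is reached, then $\mathcal F_k$ contains a state at which $V_{\max}$ is finite.
- (ii) The trajectory of $s_0$ satisfies the safety condition (2).

*Proof:* See Appendix D. ∎

**Remark 1.** As in [1], Line 5 is understood to return a minimizer, and Proposition 4 confirms that one exists. The proof uses only $V_{\max}(\mathbf x_{\mathrm{tar}})<+\infty$, so it applies equally to any approximate solver that returns a point of $\mathcal F_k$ with finite value.

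## V. Discussions

In this section, we explain where the simplification comes from and state the two complements.

### A. Intuitions

The algorithm looks for a safe trajectory only within the family $\{\sigma_\tau\}$, whereas a finite value of $V$ supplies a safe trajectory of arbitrary shape. Any proof must bridge this gap.

In [1], the bridge is a Dec-Acc trajectory with the same entry time as the given one and at least the same entry velocity. That argument uses the continuity and monotonicity of the entry time in $\tau$, the monotonicity of the entry velocity, and its extremality for a prescribed entry time [1, Lemmas 1–3 and Proposition 3].

Here we only ask on which side of the resource the given trajectory lies during the blocked interval. The answer selects one of two fixed members of the family. No entry times are matched and no entry velocities are compared. Stating avoidance through positions, as in (4), also makes it a closed condition, which gives the existence of $\sigma^*$ directly.

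The optimality of $\sigma^*$ and the monotonicity theorem [1, Theorem 2] serve in [1] to compute the policy. We neither use nor reprove them.

### B. Generalizations

*1) Disconnected Information:* If the blocked times have gaps, $s_0$ may pass through a gap, and the two extreme trajectories no longer suffice. The entry-time matching of [1] covers this case, and we give a condensed form of it.

**Proposition 3.** Proposition 2 and Theorem 1 remain true without Assumption 2.

*Proof:* See Appendix E. ∎

*2) Existence of the Minimax Target:* Together with Theorem 1(i), the next result shows that every line of Algorithm 1 can be carried out.

**Proposition 4.** Under Assumption 1, if $\mathcal F_k\neq\varnothing$, then $V_{\max}$ attains its minimum on $\mathcal F_k$.

*Proof:* See Appendix F. ∎

## VI. Conclusion

This article gave a short proof of the safety guarantee of Yang and Shen under their hypotheses on the initial state and the information. Whenever the blocked interval can be avoided, full acceleration or full braking avoids it. The trajectory $\sigma^*$ therefore exists, and it either takes the agent safely into the resource or supplies a target of finite worst-case cost.

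## Appendix

Appendices A–D prove Theorem 1. Appendices E and F prove the complements.

### A. A Comparison Lemma

**Lemma 1.**

- (i) Among the trajectories in $\Sigma(\mathbf x;t)$, full acceleration gives the largest velocity and position at every later time, and full braking gives the smallest.
- (ii) Suppose that $\sigma$ avoids $\mathcal W$ and enters at a finite time $T$. Let $\sigma'$ follow $\sigma$ until $T$ and accelerate fully afterwards. Then $\sigma'$ also enters at $T$ and avoids $\mathcal W$.

*Proof:* (i) For $t'\ge t$, the constraints (1) give

$$[v(t)-a_{\mathrm m}(t'-t)]^+\le v(t')\le\min\{v_{\mathrm M},\,v(t)+a_{\mathrm M}(t'-t)\}.\tag{7}$$

The two bounds are the velocities under full braking and full acceleration. Integration gives the claim on positions.

(ii) The two trajectories agree up to $T$, and $p^{\sigma'}\ge p^\sigma>0$ after $T$ by (i). Thus $\sigma'$ enters at $T$ and occupies the resource only when $\sigma$ does. ∎

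### B. Proof of Proposition 1 in Section III-A

*Proof:* Clipping $\langle\alpha,\beta\rangle$ at $t$ intersects $(\alpha,\beta)$ with $(t,+\infty)$. Hence (ii) follows from nesting, and (iii) from correctness.

For (i), boundedness gives $\mathcal W_k\subseteq(t_k,B)$. The image of the connected set $\mathcal I_k\times(0,1)$ under $(\alpha,\beta,\theta)\mapsto(1-\theta)\alpha+\theta\beta$ is an interval. It equals $\mathcal W_k$ or $\mathcal W_k\cup\{t_k\}$, so its intersection with $(t_k,+\infty)$, which is $\mathcal W_k$, is an interval too. ∎

### C. Proof of Proposition 2 in Section III-B

*Proof:* Let $\sigma$ avoid $\mathcal W_k$, and put $b\triangleq\max\{B,t_k\}$. Since $\mathcal W_k$ is an interval, $p^\sigma(\mathcal W_k)$ is an interval disjoint from $(0,L)$. By Lemma 1(i), one of the following holds.

- $p^\sigma\ge L$ on $\mathcal W_k$. Then the same is true of $\sigma_{t_k}$, which accelerates fully from the start.
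- $p^\sigma\le0$ on $\mathcal W_k$. Then the same is true of $\sigma_b$, which brakes fully until all blocked times have passed.

Thus some $\sigma_\tau$ avoids $\mathcal W_k$. By (5), $p^{\sigma_\tau}(t)$ is continuous in $\tau$ for each $t$. By (4), the set of $\tau\ge t_k$ for which $\sigma_\tau$ avoids $\mathcal W_k$ is therefore closed, and it has a least element $\tau^*$.

The entry time $T$ of $\sigma^*$ is finite, because $\sigma^*$ eventually moves at velocity $v_{\mathrm M}$. If $T<\tau^*$, then $\sigma_T$ would avoid $\mathcal W_k$ by Lemma 1(ii), contrary to the minimality of $\tau^*$. ∎

### D. Proof of Theorem 1 in Section IV-B

*Proof:* (i) We show by induction that, at every $t_k$ with $p(t_k)\le0$,

$$\text{some trajectory in }\Sigma(\mathbf x(t_k);t_k)\text{ avoids }\mathcal W_k.\tag{8}$$

For $k=0$, full braking does so by (3).

Assume (8) at $t_k$. Then $\sigma^*$ exists by Proposition 2. If $p^{\sigma^*}(t_{k+1})\le0$, Proposition 1(ii) shows that the restriction $\rho$ of $\sigma^*$ to $[t_{k+1},+\infty)$ avoids $\mathcal W(\mathcal I)$ for every $\mathcal I\in\mathscr J_k$, including $\mathcal I_{k+1}$.

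If Line 3 is executed and $p(t_{k+1})\le0$, then $\rho$ proves (8) at $t_{k+1}$.

If Line 5 is reached, then $t_{k+1}<t^{\sigma^*}_{\mathrm{in}}<+\infty$, so $\mathbf y\triangleq\mathbf x^{\sigma^*}(t_{k+1})$ lies in $\mathcal F_k$. Evaluating (6) on $\rho$ gives

$$V_{\max}(\mathbf y)\le v_{\mathrm M}\big(t^{\sigma^*}_{\mathrm{in}}-t_{k+1}\big)+\frac{v_{\mathrm M}^2}{2a_{\mathrm M}}<+\infty.$$

Consequently,

$$V(\mathbf x_{\mathrm{tar}};t_{k+1},\mathcal I_{k+1})\le V_{\max}(\mathbf x_{\mathrm{tar}})\le V_{\max}(\mathbf y)<+\infty.$$

So some trajectory from $\mathbf x(t_{k+1})=\mathbf x_{\mathrm{tar}}$ has finite cost, and hence avoids $\mathcal W_{k+1}$. This is (8) at $t_{k+1}$, and (i) follows.

(ii) If $p(t_k)\le0$ for all $k$, then $s_0$ never occupies the resource. Otherwise, $p(t_k)\le0<p(t_{k+1})$ for some $k$. Line 6 ends at a non-positive position, so Line 3 was executed at $t_k$.

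After entering, both $s_0$ and $\sigma^*$ accelerate fully, the latter because $\tau^*\le t^{\sigma^*}_{\mathrm{in}}$. Hence $s_0$ follows $\sigma^*$ on all of $[t_k,+\infty)$. Its occupation interval lies in $(t_k,+\infty)$ and is disjoint from $\mathcal W_k$, so Proposition 1(iii) gives (2). ∎

### E. Proof of Proposition 3 in Section V-B

*Proof:* Assumption 2 was used only to make $\mathcal W_k$ an interval, and this was used only to find some $\sigma_\tau$ avoiding $\mathcal W_k$ in Appendix C. We find one without it.

Let $\sigma$ avoid $\mathcal W_k$ and put $T\triangleq t^\sigma_{\mathrm{in}}$. If $T=+\infty$, then $\sigma_b$ works as before. Otherwise $p^\sigma(T)=0$, and Lemma 1(i) gives $p^{\sigma_T}(T)\le0\le p^{\sigma_{t_k}}(T)$. By continuity, $p^{\sigma_\tau}(T)=0$ for some $\tau\in[t_k,T]$.

Put $d\triangleq v^\sigma-v^{\sigma_\tau}$, so that $d(t_k)=0$ and $\int_{t_k}^T d=0$. Suppose that $d(T)>0$. Then $v^{\sigma_\tau}(T)<v_{\mathrm M}$, so $\sigma_\tau$ has acceleration $a_{\mathrm M}$ throughout $(\tau,T)$, and $d$ is non-increasing on $[\tau,T]$. Also $d\ge0$ on $[t_k,\tau]$ by Lemma 1(i). The continuous function $d$ is thus non-negative on $[t_k,T]$ and positive at $T>t_k$, which contradicts its zero integral.

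Hence $v^{\sigma_\tau}(T)\ge v^\sigma(T)$, and (7) gives $p^{\sigma_\tau}\ge p^\sigma>0$ after $T$. Since $p^{\sigma_\tau}\le0$ up to $T$, the trajectory $\sigma_\tau$ occupies the resource only when $\sigma$ does. It therefore avoids $\mathcal W_k$. ∎

### F. Proof of Proposition 4 in Section V-B

*Proof:* Velocities obeying (1) are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, any sequence of trajectories with a common starting time and bounded initial states has a subsequence whose positions and velocities converge locally uniformly to those of a trajectory. In particular, $\mathcal F_k$ is compact. A supremum of lower semicontinuous functions is lower semicontinuous, so it suffices to show that $V(\cdot\,;t_{k+1},\mathcal I)$ is lower semicontinuous on $\mathcal F_k$ for each $\mathcal I\in\mathscr J_k$.

Let $\mathbf x_n\to\mathbf x$ in $\mathcal F_k$ with $V(\mathbf x_n;t_{k+1},\mathcal I)\to c<+\infty$. Choose $\rho_n\in\Sigma(\mathbf x_n;t_{k+1})$ with finite costs tending to $c$. By Lemma 1(ii), we may let $\rho_n$ accelerate fully from its entry time $T_n$ without changing its cost. Since $\mathcal W(\mathcal I)\subseteq(0,B)$, that cost is at least $v_{\mathrm M}(T_n-t_{k+1}-B)$, so the $T_n$ are bounded.

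Pass to a subsequence with $T_n\to T$ and $\rho_n\to\rho\in\Sigma(\mathbf x;t_{k+1})$. Then $p^\rho(T)=0$ and $\rho$ accelerates fully from $T$, so $t^\rho_{\mathrm{in}}=T$. Condition (4) passes to the limit, and (6) is continuous in the entry time and entry velocity. Hence $V(\mathbf x;t_{k+1},\mathcal I)\le C^*(\rho;t_{k+1},\mathcal I)=c$. ∎
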